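# Source–Network Separation for Lossless Multicast via Complementary Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless multicast of discrete memoryless sources to sinks that have side information and do not transmit. Source coding followed by ordinary network coding is known to be suboptimal here. We prove that separation holds once the network is asked to perform *complementary delivery* of independent bits, in which each sink wants its own messages and is told all the others. The theorem covers arbitrarily correlated sources over noiseless acyclic networks. It also covers one source, or several independent sources, over any discrete memoryless network. The construction accepts any Slepian–Wolf codes, one per sink, and any network code for this task.

We then bound the number of source blocks needed to come within a factor $1+\varepsilon$ of the optimal rate. The lower bounds apply to every construction that works for all sources and whose decoders access the given codes through subexponentially many evaluations. For two sinks the number is exactly $\lceil1/\varepsilon\rceil$. For $m$ sinks and fixed $\varepsilon$ it is $m^{1+o(1)}$. For fixed $m\ge3$ it lies between $\varepsilon^{-3/2}$ and $O(\varepsilon^{-2})$.

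## I. Introduction

Slepian and Wolf [1] found the rates at which separately encoded sources can be recovered by one decoder. Han [2] showed that their codes remain optimal inside a network of noiseless links with one sink, where it suffices to route the codewords. With several sinks, random linear network coding is optimal [3], but the source code and the network code must then be decoded together.

Kuzuoka, Kimura and Uyematsu [4] avoided joint decoding in the *complementary delivery* problem. An encoder observes $(X,Y)$, one decoder knows $Y$ and wants $X$, and the other knows $X$ and wants $Y$. They take an arbitrary Slepian–Wolf code for each decoder and transmit the sum of the two codewords. Each decoder computes the unwanted codeword from its side information and subtracts it. They viewed this as a code for a butterfly network, and left the extension to more general delivery networks open.

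Two known results suggest that such modularity is exceptional. Ramamoorthy, Jain, Chou and Effros [5] showed that Slepian–Wolf coding followed by network coding can fail with three sources or three sinks, even over noiseless links. Tuncel [6] showed that ordinary separation fails for a single source sent over a broadcast channel to decoders with side information. Moreover, in a general network a sink cannot compute another sink's codeword from its side information.

This paper shows that the modularity of [4] nevertheless extends to both settings, and to noisy networks whose capacity is unknown. A sink can compute all codewords of a source block that it has *already decoded*. We place the blocks on a lattice and shift the codewords for different sinks by vectors in convex position. Each sink sweeps the lattice in its own direction, and finds its next codeword accompanied only by codewords of blocks it has passed. The network therefore only has to perform complementary delivery of bits.

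Our first main result, Theorem 2, says that this interface loses nothing asymptotically. The sources can be multicast if and only if the network supports complementary delivery at Slepian–Wolf rates, chosen separately for each sink. We prove it for correlated sources over noiseless acyclic networks, and for independent sources over arbitrary discrete memoryless networks. In both cases the side information is arbitrary and the sinks only receive.

The construction uses many source blocks, whereas [4] uses one. Our second main result, Theorems 3 and 4, shows that this is unavoidable when the given codes are treated as black boxes. For two sinks the optimal length is exactly the completion time of a two-machine flow shop. For $m$ sinks and a fixed relative rate loss, the $m^{1+o(1)}$ blocks of our construction are optimal up to the $o(1)$.

Chaining across blocks is an established technique. The closest use we know is by Gündüz, Erkip, Goldsmith and Poor [7]. For decode-and-forward relaying of one source with random codes, they stagger the bin indices of different receivers across blocks and use nested backward decoding. Our two-sink schedule is of this kind, but nesting it once per receiver takes exponentially many blocks. Chaining also underlies universal polar codes [8], [9]. Other modular constructions use common information [10] or linear point-to-point codes [11]. The contributions here are the general equivalence, the nearly linear schedule, and the lower bounds.

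Section II gives the definitions. Section III presents the construction and the separation theorem. Section IV treats the number of blocks, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminary

We write $[q]=\{1,\dots,q\}$, and $\log$ has base 2. For a vector $r$ and a set $A$, put $r(A)=\sum_{i\in A}r_i$.

There are $p$ sources and $m$ sinks. The tuple $(X_1,\dots,X_p,Y_1,\dots,Y_m)$ has finite alphabets and is drawn independently over time. Put $X=(X_1,\dots,X_p)$ and
$$h_j(A)=H(X_A\mid X_{A^c},Y_j),\qquad A\subseteq[p].$$
The Slepian–Wolf region of sink $j$ is
$$\mathcal R_j=\{r\in\mathbb R_+^p:\ r(A)\ge h_j(A)\text{ for all }A\subseteq[p]\}.$$

A *network* is a finite set of nodes, with finite input and output alphabets, and a memoryless channel from all inputs to all outputs. Node $i\in[p]$ observes source $i$. The sinks are $m$ further nodes that only receive, and sink $j$ observes $Y_j$. Every other node chooses each input from its earlier outputs and its own data, if it has any.

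A network is *wired* if it is an acyclic directed multigraph in which each edge carries one bit per use without noise.

**Definition 1.** An $(n,N)$ *multicast code* uses the network $N$ times, after which every sink estimates $X^n$. It errs if some estimate is wrong. A ratio $\kappa>0$ is *achievable* if, for every $\varepsilon>0$, some code has $N\le(\kappa+\varepsilon)n$ and error probability at most $\varepsilon$.

**Definition 2.** A *Slepian–Wolf code for sink $j$* consists of encoders $g_{ij}:\mathcal X_i^n\to\{0,1\}^{k_{ij}}$, $i\in[p]$, and a decoder $\psi_j$. The decoder estimates $X^n$ from the $p$ codewords and $Y_j^n$.

The next definition does not involve the sources.

**Definition 3.** In a *complementary delivery (CD) code* of length $N$, node $i\in[p]$ holds messages $w_{ij}\in\{0,1\}^{k_{ij}}$, $j\in[m]$. After $N$ uses of the network, sink $j$ is given all $w_{il}$ with $l\ne j$ and estimates $(w_{1j},\dots,w_{pj})$. The error probability is the probability that some sink is wrong when the messages are independent and uniform.

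A nonnegative array $(R_{ij})$ belongs to the *CD region* $\mathcal C$ if, for every $\varepsilon>0$ and all large $N$, some CD code has $k_{ij}\ge\lfloor(1-\varepsilon)NR_{ij}\rfloor$ and error probability at most $\varepsilon$.

By definition, $\mathcal C$ is closed, and decreasing the entries of an array keeps it in $\mathcal C$. If one encoder reaches all sinks through one noiseless link, the bitwise sum of the messages is an error-free CD code.

## III. Separation through complementary delivery

### A. Previous results

In a wired network, let $\rho_j(A)$ be the least number of edges leaving a node set that contains $A$ but not sink $j$. Achievability is characterized by the conditions $h_j(A)\le\kappa\rho_j(A)$ [3], [12], [13]. Ordinary separation requires more: a single vector $r$ must satisfy $h_j(A)\le r(A)\le\kappa\rho_j(A)$ for every sink. Such a vector need not exist [5].

For one source and a broadcast channel with outputs $V_j$, the condition is that one input $U$ satisfy $H(X|Y_j)\le\kappa I(U;V_j)$ for all $j$ [6]. The decoder in [6] tests the source and the channel jointly.

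### B. Coding based on Slepian–Wolf codes

We send $T$ source blocks in $T'$ *slots*. Each slot is one run of a CD code.

**Definition 4.** A $(T,T')$ *schedule* consists of injections $a_j:[T]\to[T']$ and total orders $<_j$ on $[T]$, for $j\in[m]$, such that
$$a_l(b')=a_j(b)\ \text{ and }\ l\ne j\quad\Longrightarrow\quad b'<_j b.\tag{1}$$

**Lemma 1.**

1. For $m=2$ and every $T$, there is a $(T,T+1)$ schedule.
2. For every $m$, every $0<\varepsilon\le1$ and every integer $d\ge1$, there is a schedule with $T'\le(1+\varepsilon)T$ and
$$T=d\,r^{d+2}s^{d+1},\qquad r=\lceil m^{1/d}\rceil,\quad s=\lceil2(d+1)/\varepsilon\rceil.$$

*Proof.* For the first part, take $a_1(b)=b$ and $a_2(b)=b+1$. Let $<_1$ be the usual order and $<_2$ its reverse.

For the second part we use lattice points on a strictly convex surface, as in Behrend's construction [14]. Choose distinct $u_1,\dots,u_m\in\{0,\dots,r-1\}^d$ and put $v_j=(u_j,\|u_j\|^2)$. Identify the blocks with the $T$ points of
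$$\{0,\dots,sr-1\}^d\times\{0,\dots,sdr^2-1\},$$
and put $a_j(b)=b-v_j$. All these slots lie in a box with $d$ sides of $(s+1)r$ points and one side of $(s+1)dr^2$ points. Hence
$$T'/T\le(1+1/s)^{d+1}\le e^{\varepsilon/2}\le1+\varepsilon.$$

Let $<_j$ sort the blocks by the linear function $f_j(z,t)=2\langle u_j,z\rangle-t$, breaking ties arbitrarily. If $a_l(b')=a_j(b)$ and $l\ne j$, then
$$f_j(b')-f_j(b)=f_j(v_l-v_j)=-\|u_l-u_j\|^2<0.$$
This is (1). ∎

**Theorem 1.** Consider any sources and any network. Suppose that we are given:

- for each sink $j$, a Slepian–Wolf code of block length $n$, with codeword lengths $k_{ij}$ and error probability $\delta_j$;
- a CD code of length $N$, with message lengths at least $k_{ij}$ and error probability $\delta$;
- a $(T,T')$ schedule.

Then there is a $(Tn,T'N)$ multicast code with error probability at most
$$T\sum_j\delta_j+T'\delta.\tag{2}$$
It only calls the given maps and adds constant bit strings. Each sink calls its two decoders once per block.

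If the CD code never errs, sink $j$ is correct whenever its own Slepian–Wolf code is correct on all $T$ blocks.

*Proof.* Pad the codewords with zeros to the message lengths. Let $c_{ij}(t)$ be the value of $g_{ij}$ on block $b$ if $a_j(b)=t$, and the zero string if there is no such $b$. In slot $t$, run the CD code with messages
$$w_{ij}(t)=c_{ij}(t)\oplus z_{ij}(t),$$
where the masks $z_{ij}(t)$ are constants known to all nodes.

Sink $j$ treats the blocks in the order $<_j$. Suppose that it has recovered all blocks preceding $b$, and let $t=a_j(b)$. By (1), every $c_{il}(t)$ with $l\neq j$ is either zero or a codeword of a recovered block. The sink computes these strings and supplies the messages $w_{il}(t)$ to the CD decoder. It removes the masks from the output and applies $\psi_j$.

Let $E_t$ be the event that some CD decoder errs in slot $t$ when supplied with the true other messages. By induction, sink $j$ is correct if no $E_t$ occurs and its Slepian–Wolf code is correct on every block.

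If the masks are independent and uniform, so are the messages of each slot, and $\Pr(E_t)=\delta$. Thus some fixed masks give $\sum_t\Pr(E_t)\le T'\delta$. The union bound yields (2). ∎

**Remark 1.** In a generalized complementary delivery network, one encoder observes all components of $X$ and broadcasts over one link. Each decoder knows some components and wants the rest. Theorem 1, with the bitwise sum as the CD code, gives the lossless extension asked for in [4].

The last assertion of Theorem 1 also applies to zero-error coding. Suppose that each of the $p$ encoders broadcasts noiselessly to all sinks. Let $\mathcal Z_j$ be the closure of the rate vectors at which fixed-length codes serve sink $j$ with error probability zero. Define $\mathcal Z$ likewise for codes that serve all sinks at once.

**Corollary 1.** $\mathcal Z=\bigcap_j\mathcal Z_j$.

*Proof.* The inclusion $\subseteq$ is immediate. Let $R\in\bigcap_j\mathcal Z_j$, and choose zero-error codes for the individual sinks with rates at most $R_i+\varepsilon$. Concatenation gives them a common block length. Use the schedule of Lemma 1, and let each encoder send the bitwise sum of its messages in each slot. The decoding of Theorem 1 never errs, and the rates are at most $(1+\varepsilon)(R_i+\varepsilon)$. ∎

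The case $p=1$ is a theorem of Simonyi [15].

### C. The separation theorem

**Theorem 2.** Suppose that one of the following holds:

- **(a)** the network is wired, and the sources are arbitrarily correlated;
- **(b)** the network is any discrete memoryless network, and $X_1,\dots,X_p$ are mutually independent.

The side information is arbitrary, and the sinks only receive. Then $\kappa$ is achievable if and only if there are vectors $r^j=(r_{1j},\dots,r_{pj})\in\mathcal R_j$, $j\in[m]$, such that
$$(r_{ij}/\kappa)\in\mathcal C.\tag{3}$$
In that case the ratio is attained by the construction of Theorem 1. The "if" part needs neither (a) nor (b).

The proof is in Appendix A.

**Remark 2.** For a single source, (b) always holds, and (3) becomes $(H(X|Y_j)/\kappa)_j\in\mathcal C$. Thus, over any network, the source and its side information matter only through these $m$ conditional entropies.

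**Remark 3.** Theorem 2 does not contradict [5] or [6]. Our sinks use different Slepian–Wolf codes, and they pass re-encoded bits back to their network decoders. The Slepian–Wolf codes and the CD code are still designed independently, apart from agreeing on lengths.

**Remark 4.** The hypotheses (a) and (b) cannot both be dropped. For $m=1$, a CD code is an ordinary channel code, and separation fails for correlated sources over a multiple-access channel [16].

## IV. The number of blocks

### A. Formulation

We now ask whether a cleverer use of the given codes could manage with fewer blocks. The lower bounds already hold for one encoder and one noiseless broadcast link.

A block is a tuple $X_b=(Y_{1b},\dots,Y_{mb})$. Sink $j$ knows $Y_{jb}$ and wants $X_b$. For $m=2$ this is the problem of [4]. The given encoders, however, are Slepian–Wolf encoders for the single source $X_b$, so they may read the whole block. Conditional compressors, such as arithmetic coders driven by the side information, have this form.

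Fix $m\ge2$, $T\ge1$ and an array $\ell=(\ell_{jb})$ of positive integers.

**Definition 5.** An *instance of scale $k$* consists of independent blocks $X_1,\dots,X_T$, whose components are binary strings of fixed lengths, together with encoders $g_{jb}$ and decoders $\psi_{jb}$. The codewords of $g_{jb}$ have $k\ell_{jb}$ bits. Blocks with the same column of $\ell$ have the same law and the same maps.

A sequence of instances, indexed by $k$, is *admissible* if the string lengths are $O(k)$ and, for all $j$ and $b$,
$$\Pr\{\psi_{jb}(g_{jb}(X_b),Y_{jb})\ne X_b\}\to0,\qquad H(X_b|Y_{jb})\ge k\ell_{jb}-o(k).$$

Thus the given codes are reliable and have asymptotically optimal lengths.

**Definition 6.** A *combiner* consists, for each $k$, of an encoder and $m$ decoders.

The encoder is an arbitrary function of the instance and the blocks, with values in $\{0,1\}^{L_k}$. Decoder $j$ is a deterministic procedure that receives this message, its side information and the string lengths. It may evaluate any of the given maps, on a total of at most $q_k$ adaptively chosen arguments, where $\log q_k=o(k)$. It has no other knowledge of the instance. Its computing time is unrestricted.

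A combiner is *valid* if its error probability tends to zero on every admissible sequence. Let $\Lambda(\ell)$ be the infimum of $\limsup_k L_k/k$ over valid combiners.

No linearity or decoding order is assumed. Validity is required for all admissible sources, so the lower bounds do not concern a fixed source known to the designer. By random binning, a code designed for the instance needs only $k\max_j\sum_b\ell_{jb}+o(k)$ bits.

### B. Two sinks

**Theorem 3.** For $m=2$,
$$\Lambda(\ell)=\min_{(b_1,\dots,b_T)}\ \max_{1\le t\le T}\Bigl(\sum_{u\le t}\ell_{1b_u}+\sum_{u\ge t}\ell_{2b_u}\Bigr),\tag{4}$$
where the minimum is over all orderings of the blocks.

**Remark 5.** The right side of (4) is the optimal completion time of a two-machine flow shop with processing times $\ell_{1b}$ and $\ell_{2b}$. Johnson's rule [17] finds the best ordering by sorting.

For $T=1$, (4) equals $\ell_{11}+\ell_{21}$. On one block, therefore, no black-box method combines two conditional compressors better than concatenation does. The scheme of [4] attains the maximum of the two lengths because each of its encoders ignores the corresponding side information.

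### C. Many sinks

Let all $\ell_{jb}=1$. For $0<\varepsilon\le1$, let $T^*(m,\varepsilon)$ be the least $T$ with $\Lambda(\ell)\le(1+\varepsilon)T$.

**Theorem 4.** We have $T^*(2,\varepsilon)=\lceil1/\varepsilon\rceil$. For $m\ge3$,
$$\max\Bigl\{\varepsilon^{-3/2},\ \frac{m-1}{\varepsilon},\ \frac{m\ln m}{2}\Bigr\}\le T^*(m,\varepsilon)\le\frac{25m^3}{\varepsilon^2}.$$
For every fixed $\varepsilon$, $T^*(m,\varepsilon)=m^{1+o(1)}$ as $m\to\infty$.

The upper bounds come from Lemma 1, so the same numbers of blocks suffice in Theorem 1 for every network. Theorems 3 and 4 are proved in Appendices B and C.

## V. Conclusion

Complementary delivery of bits is an optimal interface between Slepian–Wolf codes and the network, under either hypothesis of Theorem 2. Using the codes as black boxes requires coding across blocks. We determined this cost exactly for two sinks, and found its exponent in the number of sinks.

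For fixed $m\ge3$, we have not determined the exponent of $1/\varepsilon$, which lies between $3/2$ and $2$. Lossy reproduction at different distortion levels also remains open, since a sink then cannot in general re-encode what the other sinks require.

## Appendix: Proofs of Theorems

### A. Proof of Theorem 2

We use the sandwich theorem [18]. Let $h$ be supermodular and $f$ submodular on the subsets of $[p]$, with $h\le f$ and $h(\emptyset)=f(\emptyset)=0$. Then some vector $t$ satisfies $h(A)\le t(A)\le f(A)$ for all $A$. Each function
$$h_j(A)=H(X|Y_j)-H(X_{A^c}|Y_j)$$
is supermodular and nonnegative.

**Sufficiency.** Assume (3). Fix $0<\varepsilon<1$ and a schedule with $T'\le(1+\varepsilon)T$.

By random binning, there are Slepian–Wolf codes with $k_{ij}=\lfloor(1+\varepsilon)nr_{ij}\rfloor$ and $\delta_j\to0$. Zero rates cause no difficulty. If $h_j(A)>0$, the constraint for $A$ holds strictly. If $h_j(A)=0$, no competing sequence of positive probability differs from the true one exactly in the sources of $A$.

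Put $N=\lceil\kappa n(1+\varepsilon)/(1-\varepsilon)\rceil$. By (3), there are CD codes of length $N$ that carry these codewords with $\delta\to0$. The schedule is fixed, so (2) tends to zero. The ratio $T'N/(Tn)$ is at most $\kappa(1+\varepsilon)^2/(1-\varepsilon)+o(1)$. Let $\varepsilon\to0$.

**Necessity under (a).** Consider a node set that contains $A$ but not sink $j$. Everything received by that sink is determined by $X_{A^c}^n$ and the bits leaving the set. Fano's inequality therefore gives $h_j(A)\le\kappa\rho_j(A)$.

The function $\rho_j$ is submodular: apply the submodularity of cuts to the union and intersection of two minimizing sets. The sandwich theorem gives $r^j\in\mathcal R_j$ with $r^j(A)\le\kappa\rho_j(A)$ for all $A$.

It remains to prove (3), which we do by the algebraic method of [19]. Fix $N$, put $k_{ij}=\lfloor Nr_{ij}/\kappa\rfloor$, and replace each edge by $N$ parallel edges. Since $\sum_{i\in A}k_{ij}\le N\rho_j(A)$, the max-flow min-cut theorem gives, for each $j$, edge-disjoint paths to sink $j$ of which $k_{ij}$ start at node $i$.

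Let each edge carry one symbol of a field with $2^a>m$ elements, and let $w_{ij}$ consist of $k_{ij}$ symbols. Each edge carries a linear combination, with indeterminate coefficients, of the symbols available at its tail. Sink $j$ reads the last edges of its paths and subtracts the contribution of the messages that it is given. What remains is a square matrix $G_j$ applied to its own messages.

Routing along the paths for sink $j$ shows that $\det G_j$ is a nonzero polynomial. By acyclicity, each coefficient enters $G_j$ affinely, through a matrix of rank at most one. Hence $\prod_j\det G_j$ has degree at most $m$ in each coefficient, and it is nonzero for some choice of coefficients in the field.

This gives an error-free code with $ak_{ij}$ message bits and $aN$ bits on each original edge. Pipelining many copies makes the propagation delay negligible. Letting $N\to\infty$ proves (3).

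**Necessity under (b).** We treat a working multicast code as a channel, a device also used in [20]. If every $h_j$ vanishes, take $r^j=0$. Otherwise let $h_0$ be the least positive value among the $h_j(A)$.

Take an $(n,N)$ code with $N\le(\kappa+\varepsilon)n$ and error probability at most $\varepsilon<1/2$. Let $V_j$ be the sequence received by sink $j$. The sinks do not transmit, so the code defines a channel from $X^n$ to $(V_1,\dots,V_m)$, and $Y_j^n-X^n-V_j$ is a Markov chain. Put
$$f_j(A)=I(X_A^n;V_j\mid X_{A^c}^n).$$
By independence,
$$f_j(A)=\sum_{i\in A}H(X_i^n)-H(X_A^n\mid X_{A^c}^n,V_j),$$
so $f_j$ is submodular. The Markov chain and Fano's inequality give
$$f_j(A)\ge I(X_A^n;V_j\mid X_{A^c}^n,Y_j^n)\ge n\bigl(h_j(A)-h_{\rm b}(\varepsilon)-\varepsilon\log|\mathcal X|\bigr),$$
where $h_{\rm b}$ is the binary entropy function.

Put $\eta=(h_{\rm b}(\varepsilon)+\varepsilon\log|\mathcal X|)/h_0$, which is less than 1 for small $\varepsilon$. Since $f_j\ge0$, we have $f_j(A)\ge(1-\eta)nh_j(A)$ for all $A$. The sandwich theorem gives $r^j\in\mathcal R_j$ such that $t^j=(1-\eta)nr^j$ satisfies
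$$t^j(A)\le f_j(A)\quad\text{for all }A.\tag{5}$$

Now use the induced channel $B$ times. Fix $0<\gamma<1$ and let $w_{ij}$ have $\lfloor(1-\gamma)Bt_{ij}\rfloor$ bits. For every value of $(w_{i1},\dots,w_{im})$, draw an independent codeword for node $i$, consisting of $B$ independent copies of $X_i^n$.

Given the messages for the other sinks, sink $j$ faces an ordinary random code for a multiple-access channel with independent inputs. A sender with $t_{ij}=0$ has a single known codeword. By (5), every nonempty set of the other senders satisfies its rate constraint strictly. By the multiple-access coding theorem [21], the expected error probability of each sink tends to zero as $B\to\infty$. Some choice of codebooks therefore serves all sinks.

It follows that $(t_{ij}/N)\in\mathcal C$, and so
$$\Bigl(\frac{1-\eta}{\kappa+\varepsilon}\,r_{ij}\Bigr)\in\mathcal C.$$
By (5), $r_{ij}\le\log|\mathcal X_i|/(1-\eta)$. Let $\varepsilon\to0$ along a sequence on which the $r^j$ converge. Since $\mathcal R_j$ and $\mathcal C$ are closed, the limits satisfy (3). ∎

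### B. A lower bound for all combiners

Let $<_1,\dots,<_m$ and $\prec$ be total orders on $[T]$. Call $(j,b)$ *forced* if every $b'<_jb$ satisfies $b'\prec b$. Define
$$W(\ell)=\min_{<_1,\dots,<_m}\ \max_{\prec}\sum_{(j,b)\text{ forced}}\ell_{jb}.$$

**Lemma 2.** $\Lambda(\ell)\ge W(\ell)$.

The proof combines the reconstruction method for oracle lower bounds [22] with the acyclic-set bound of index coding [23].

*Proof.* Write $W=W(\ell)$ and $a=\sum_{j,b}\ell_{jb}\ge W$. Suppose that a combiner has $L_k\le k(W-\theta)$ for some $\theta>0$ and all large $k$. We construct an admissible sequence on which its success probability tends to zero.

*Step 1: random instances.* For each distinct column $(\ell_{1b},\dots,\ell_{mb})$, draw a table of
$$M=2^{3ka-\lceil\sqrt k\rceil}$$
independent records. A record consists of independent uniform strings $y_1,\dots,y_m,c_1,\dots,c_m$. Here $c_j$ has $k\ell_{jb}$ bits, and $y_j$ has $3ka-k\ell_{jb}\ge2ka$ bits. The block $X_b$ is the part $(y_1,\dots,y_m)$ of a uniformly chosen record of its table.

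The maps are defined from that table as follows.

- A query $g_{jb}(x)$ *touches* the records with $(y_1,\dots,y_m)=x$. It returns the field $c_j$ of the first such record.
- A query $\psi_{jb}(c,y)$ touches the records with $(c_j,y_j)=(c,y)$. It returns $(y_1,\dots,y_m)$ of the first such record.

A query that touches nothing returns zeros. Deleting a record changes only the answers to queries that touch it.

Averaged over the table, each given code has error probability at most
$$M2^{-3ka}+M2^{-4ka}\le2^{1-\sqrt k}.$$
The mean of $\sum_x\Pr\{X_b=x\}^2$ is at most $1/M+2^{-4ka}\le2/M$. By Markov's inequality, with probability $1-O(1/k)$ none of these quantities exceeds $k$ times its bound. In that case $H(X_b)\ge\log M-\log(2k)$, and
$$H(X_b|Y_{jb})\ge k\ell_{jb}-\lceil\sqrt k\rceil-\log(2k).$$
Such tables form admissible sequences. By Markov's inequality again, it now suffices to show that the success probability, averaged over all tables, tends to zero.

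With probability $1-o(1)$, the $T$ blocks use distinct table positions. Condition on such positions. Call the record of block $b$ *record $b$*, and denote its fields by $y_{jb}$ and $c_{jb}$.

*Step 2: the first query that touches a record.* Let each decoder finish by evaluating $g_{1b}$ on its estimate of $X_b$, for every $b$. It then makes at most $q=q_k+T$ queries. If it succeeds, it touches every record $b$.

Let $E$ be the event that, for some message $\mu$ and some $j$ and $b$, decoder $j$ run on $\mu$ first touches record $b$ with a query other than $\psi_{jb}(c_{jb},y_{jb})$.

Fix $\mu$, $j$ and $b$, and run the decoder on the same input with record $b$ deleted. Its queries agree with those of the true run, up to and including the first one that touches record $b$. They are independent of the strings $y_{lb}$ with $l\ne j$. Any other kind of query that touches record $b$ must guess one of these strings, which has probability at most $2^{-2ka}$. Since $L_k\le ka$,
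$$\Pr(E)\le2^{L_k}\,mTq\,2^{-2ka}\to0.$$

*Step 3: counting.* Fix everything except the array $c=(c_{jb})$, which is uniform on $2^{ka}$ values. Call $c$ *good* if all decoders succeed and $E$ does not occur.

Give each good $c$ the label $(\mu,\tau)$. Here $\mu$ is the transmitted message, and $\tau_{jb}\in[q]$ is the time at which decoder $j$ first touches record $b$. There are at most $2^{L_k}q^{mT}$ labels.

Fix a label, and let $<_j$ sort the blocks by $\tau_{jb}$, with ties broken by index. We claim that, among good arrays with this label, $c_{jb}$ is determined by the entries $c_{lb'}$ with $b'<_jb$ and $l\in[m]$.

To see this, run decoder $j$ on $\mu$ after deleting record $b$ and all records $b'>_jb$. This run depends on $c$ only through those entries. The first $\tau_{jb}-1$ queries of the true run touch no deleted record, so both runs make the same query at time $\tau_{jb}$. That query is $\psi_{jb}(c_{jb},y_{jb})$, which reveals $c_{jb}$. The claim follows.

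Choose $\prec$ so that the forced pairs have total weight at least $W$, and list the entries of $c$ block by block in the order $\prec$. Every forced entry is determined by earlier ones. Hence at most $2^{k(a-W)}$ good arrays have this label, and
$$\Pr\{c\text{ is good}\}\le2^{L_k}q^{mT}2^{-kW}\le2^{-k\theta+o(k)}\to0.\qquad∎$$

### C. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* For the lower bound, take any $<_1$ and $<_2$, and write $b_1<_1\dots<_1b_T$. Given $t$, let $\prec$ list $b_1,\dots,b_{t-1}$ first and the other blocks in the order $<_2$. Then $(1,b_u)$ is forced for $u\le t$, and $(2,b_u)$ is forced for $u\ge t$. Maximizing over $t$ and applying Lemma 2 gives "$\ge$" in (4).

For the upper bound, take a minimizing ordering, with value $L$. Form two strings of $kL$ bits. The first consists of the codewords for sink 1, in this ordering, followed by zeros. The second consists of zeros followed by the codewords for sink 2, in the same ordering. Transmit their bitwise sum.

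For every $t$ we have
$$\sum_{u\le t}\ell_{1b_u}\le L-\sum_{u\ge t}\ell_{2b_u}.$$
So the first codeword of $b_t$ ends before its second codeword begins. The first codeword therefore overlaps only second codewords of earlier blocks, and the second overlaps only first codewords of later blocks.

Sink 1 decodes forwards and sink 2 backwards, each re-encoding the recovered blocks to cancel the overlaps. Each makes at most $2T$ queries and is correct whenever its own codes are. The combiner is valid. ∎

*Proof of Theorem 4.* For $m=2$, (4) gives $\Lambda(\ell)=T+1$, and so $T^*(2,\varepsilon)=\lceil1/\varepsilon\rceil$.

*Upper bounds.* A $(T,T')$ schedule, with the bitwise sum in each slot, gives a valid combiner with $L_k=kT'$. Lemma 1 with $d=1$ gives
$$T=m^3\lceil4/\varepsilon\rceil^2\le25m^3/\varepsilon^2.$$
For fixed $\varepsilon$, take $d=\lceil\sqrt{\log m}\rceil$. Since $r\le2m^{1/d}$,
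$$\log T\le\log m+O\bigl(\sqrt{\log m}\,\log\log m\bigr).$$

*Lower bounds.* Fix orders $<_1,\dots,<_m$ with $m\ge3$. We make three choices of $\prec$.

First, let $\prec$ equal $<_1$. Every $(1,b)$ is forced, and the last block is forced for every sink. Thus $W\ge T+m-1$.

Second, let $\prec$ be uniformly random. If $b$ is the $t$-th block of $<_j$, then $(j,b)$ is forced with probability $1/t$. Thus
$$W\ge m\sum_{t=1}^T\frac1t\ge m\ln(T+1).$$

Third, two of the orders $<_1,<_2,<_3$ have a common increasing sequence of length at least $T^{1/3}$ [24]. Indeed, for each of the three pairs of orders, assign to $b$ the length of the longest common increasing sequence ending at $b$. Any two blocks are compared in the same way by some pair of orders, so they receive different triples. Some length is therefore at least $T^{1/3}$.

Let $b_1,\dots,b_\lambda$ be such a sequence for $<_i$ and $<_j$, with $\lambda\ge T^{1/3}$. Construct $\prec$ by appending, for $t=1,\dots,\lambda$:

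1. the unlisted $<_i$-predecessors of $b_t$, in the order $<_i$;
2. the unlisted $<_j$-predecessors of $b_t$, in the order $<_j$;
3. the block $b_t$.

No $b_t$ is listed early, because the sequence increases in both orders. Finally, append the remaining blocks in the order $<_i$. Every block is forced for $i$ or for $j$, and each $b_t$ is forced for both. Thus $W\ge T+T^{1/3}$.

Now suppose that $\Lambda(\ell)\le(1+\varepsilon)T$. By Lemma 2, the first estimate gives $T\ge(m-1)/\varepsilon$, and the third gives $T\ge\varepsilon^{-3/2}$. In particular $T+1\ge m$, so the second gives $2T\ge m\ln m$. Together with the upper bounds, this proves the theorem. ∎
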